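\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\opt}{\phi^{\mathrm{opt}}}

\begin{document}

\title{Online User-AP Association under Independent Fading:\\ A Backlog Bound That Does Not Grow with the Numbers of Users and Files}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Consider a wireless caching network with $U$ users, $H$ access points (APs) and $F$ file types. Huang \emph{et al.} state a guarantee of half the optimal throughput, with a backlog bound of order at least $U^2/H$. We prove that a maximum-weight association rule driven by request ages attains a fraction $1-2\epsilon$ of the optimal throughput, with a backlog bound that is linear in $H$ and does not depend on $U$ or $F$. The rule has one control parameter and uses no statistics. We assume i.i.d.\ slots, independent users and a load margin $\delta$. The links of a user are independent given a finite user state, and each state occurs together with the peak rate of any given link with probability at least $p$. Requests either consist of whole packets sent over ON/OFF links, or fill at least $4/(\epsilon\delta)$ full-rate slots on average. For fixed maximum rate and request size, the bound is $O\big(Hp^{-1}(\epsilon\delta)^{-4}\log\frac{2}{p\epsilon\delta}\big)$. It is optimal in $H$, and in $p$ up to the logarithm; we do not claim optimality in $\epsilon$ or $\delta$. If the independence conditions on the channels or the condition on request sizes are dropped, there are networks in which every policy has backlog $\Omega(H^2)$.
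\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{W}{ireless} networks serve ever more devices and ever larger content catalogs. Storing popular files at APs relieves the backhaul, but it complicates scheduling. In each slot the network must match users to APs that both hold the requested files and currently offer good channels. There is a queue for every user and file type, so the queues far outnumber the APs that drain them.

Huang \emph{et al.}~\cite{source} model this task as throughput maximization subject to queue stability, and propose a greedy scheme called PUARA. Their main theorem states that, for a control parameter $V>0$,
\begin{equation}\label{eq:source}
\phi_{av}\ge \tfrac12\opt-\frac{\mathcal K_0}{V},\qquad
Q_{av}\le \frac{2\big(\mathcal K_0+V(\phi^{\max}-\phi_\theta)\big)}{\theta},\qquad
\mathcal K_0=\frac U2\big(\mu_{\max}^2+A_{\max}^2\big).
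\end{equation}
Here $\phi_{av}$ is the average throughput, $Q_{av}$ is the average total backlog, and $\theta$ is an additive slack in the service rates. The APs supply a total rate of at most $H\mu_{\max}$. Hence $\theta\le H\mu_{\max}/U$, and the backlog bound is at least $U^2\mu_{\max}/H$. Moreover, the slack is defined per user in~\cite{source}, whereas the drift argument needs it in every queue, which costs a further factor $F$.

The factor $1/2$ is easily removed by computing exact matchings~\cite{neelybook}. The dependence on the network size remains, because quadratic drift analysis pays for each queue separately. This leads to our question: \emph{under fading, can throughput be nearly optimal while the backlog is proportional only to the number of APs?} Our results are as follows.
\begin{itemize}
\item[$\diamond$] \textbf{Throughput and Backlog:} The answer is yes under independent fading, a load margin and a condition on request sizes (Assumptions~\ref{as:fading}--\ref{as:size}). Theorem~\ref{th:main} has the form of~\eqref{eq:source}, with ratio $1-\epsilon$ and with constants free of $U$ and $F$. The links may be heterogeneous and multi-rate, and the cache placement is arbitrary.
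\item[$\diamond$] \textbf{Structure of Random Matchings:} Under the same fading assumption, every vector of link weights is dominated by nearly cost-free node prices, except on $O(H/p)$ links at fixed accuracy (Lemma~\ref{lem:prices}). This is the main new ingredient.
\item[$\diamond$] \textbf{Predictive Scheduling:} If, in addition, the traffic per AP is bounded below, a window of perfect prediction whose length is independent of $U$, $H$ and $F$ suffices to pre-serve any fixed fraction of the data less than one (Theorem~\ref{th:pred}).
\item[$\diamond$] \textbf{Lower Bounds:} A backlog of order $H/p$ can be unavoidable. Without channel independence, or without the size condition, a backlog of order $H^2$ can be unavoidable (Theorem~\ref{th:lower}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} presents the algorithm and its guarantees, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

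\section{Related Work}\label{sec:related}
\textbf{Utility and backlog in a fixed network:}
Drift-plus-penalty control gives an $O(1/V)$ optimality gap with $O(V)$ backlog~\cite{neelybook}. Under additional regularity, Neely~\cite{neely07} and Huang and Neely~\cite{hn11} obtain better dependence on $V$. The lookahead model is due to Huang, Zhang, Chen and Liu~\cite{pbp}. These works hold the network fixed and let $V$ grow, and their constants depend on the number of queues. We improve the dependence on the network size, and we do not improve their dependence on $V$.

\textbf{Backlog in large networks:}
For one server with independent ON/OFF channels, Neely~\cite{neely09} bounds the delay of max-weight scheduling independently of the number of users. He also shows that this can fail for multi-rate channels; Theorem~\ref{th:lower}(c) is an obstruction of a similar kind.

With several APs, constant unit rates and one file type per AP, our model is an $n\times n$ input-queued switch. Known backlog bounds at load $\rho$ include $O(n\log n/(1-\rho)^2)$~\cite{nmc} and $O(n/(1-\rho)+n^3)$~\cite{swz}. For uniform traffic, Xu and Zhong~\cite{xz} obtain $n(1-\rho)^{-4/3}$ up to a logarithm; see Ameen and Wang~\cite{aw} for recent progress. The quoted bounds depend on the load more mildly than ours, but they require a fixed set of schedules. Under fading, the capacity region averages matching polytopes over exponentially or infinitely many channel states. We know of no earlier bound linear in $H$ for this setting.

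\textbf{Techniques:}
Weighting queues by head-of-line age is classical~\cite{ocf,mlwdf}, so our contribution lies in the analysis. Lemma~\ref{lem:prices} is inspired by work on stochastic matching with few queries~\cite{bdh,bd,abgr}. That work separates crucial from non-crucial edges and constructs matchings in which the events ``node $v$ is matched'' are nearly independent. We obtain weak dependence directly for an exact optimal matching, through a resampling identity of the kind used by Chatterjee~\cite{chatterjee}. Our union bound follows the sample compression idea of Littlestone and Warmuth~\cite{lw}.

\section{System Model and Problem Formulation}\label{sec:model}
We use the model of~\cite{source} and state our additional assumptions explicitly.

\subsection{Basic System Settings}
Time is slotted, $t=0,1,\dots$. We write $Y_{hf}=1$ if AP $h$ caches file type $f$. The placement is fixed, and each AP caches at least one type. In slot $t$ the pair $e=(u,h)$ supports a rate $C_e(t)\in[0,\mu_{\max}]$, which the controller observes.

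Each user associates with at most one AP, and each AP with at most $M\ge1$ users. An AP with associated users divides its bandwidth into shares $\nu_{uh}(t)$ that sum to one, and all other shares are zero. The rate $\nu_{uh}(t)C_{uh}(t)$ is allocated to types cached at $h$. We write $\mu_{uhf}(t)$ for the part allocated to type $f$. Our algorithm uses only matchings, so it is feasible for every $M$.

\subsection{The Transmission Model}
\begin{assumption}[Independent fading]\label{as:fading}
Channels are i.i.d.\ over slots and independent across users. In each slot, user $u$ has a finite-valued state $\sigma_u$. Given $\sigma_u=\sigma$, its rates $(C_{uh})_h$ are independent and satisfy $C_{uh}\le c_{uh}(\sigma)$. For some $p>0$ and all $u,h,\sigma$,
\[
\Prb\{\sigma_u=\sigma,\ C_{uh}=c_{uh}(\sigma)\}\ge p .
\]
\end{assumption}
With one state per user, this covers independent links with arbitrary laws that put mass at least $p$ on their peak rates. It also covers arbitrary dependence among the links of one user, as caused by mobility or interference, provided each value of the user's rate vector has probability at least $p$.

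Put $\pi_{u\sigma}=\Prb\{\sigma_u=\sigma\}\ge p$ and $c_e=\max_\sigma c_e(\sigma)$. A \emph{link} is a pair $e$ with $c_e>0$. A \emph{node} is a user or an AP.

\subsection{User Traffic and Predictive Scheduling Model}
At the end of each slot, each user issues at most one request, which has a random type and a size at most $A_{\max}$. Requests are i.i.d.\ over slots, independent across users, and independent of the channels. Let $A_{uf}(t)$ be the amount of type $f$ requested by $u$ in slot $t$, and let $\lambda_{uf}=\E A_{uf}(t)$.

Requests of user $u$ become known, and may be served, $D_u\ge0$ slots early. The case $D_u=0$ means no prediction. Each queue is FIFO, and its known but unserved data evolve as
\[
Q_{uf}(t+1)=\Big[Q_{uf}(t)-\sum_h\mu_{uhf}(t)\Big]^++A_{uf}(t+D_u).
\]
A request issued in slot $t'$ has \emph{age} $t+D_u-t'$ at the start of slot $t$. It is known once its age is at least one. At time $0$ the queues hold only the requests in the initial windows.

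\subsection{System Objectives and Problem Formulation}
As in~\cite{source}, throughput is the allocated rate $\phi(t)=\sum_{u,h,f}\mu_{uhf}(t)$, including any part that finds no data. With $Q(t)=\sum_{u,f}Q_{uf}(t)$, put
\[
\phi_{av}=\liminf_{T\to\infty}\frac1T\sum_{t<T}\E\phi(t),\qquad
Q_{av}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E Q(t).
\]
The problem is to maximize $\phi_{av}$ subject to stability, that is, $Q_{av}<\infty$.

Let $\Lambda$ be the closure of the set of mean allocations $(\mu_{uhf})$ of randomized rules that depend only on the current channel. This set is convex and compact. The optimal throughput is
\[
\opt=\max\Big\{\sum_{u,h,f}\mu_{uhf}:\ \mu\in\Lambda,\ \sum_h\mu_{uhf}\ge\lambda_{uf}\ \ \forall u,f\Big\}.
\]
We use the standard fact~\cite{neelybook} that every stable policy satisfies
\begin{equation}\label{eq:converse}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\phi(t)\le\opt .
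\end{equation}
Indeed, its time-averaged mean allocations lie in $\Lambda$. Stability with bounded increments gives $\E Q(T)/T\to0$, so every limit point serves $\lambda$.

\begin{assumption}[Load margin]\label{as:load}
For some $\delta\in(0,1]$ there is $\mu^\circ\in\Lambda$ with $\sum_h\mu^\circ_{uhf}\ge(1+\delta)\lambda_{uf}$ for all $u,f$.
\end{assumption}
This margin is multiplicative. Unlike $\theta$ in~\eqref{eq:source}, it need not shrink as users or file types are added.

\begin{assumption}[Request sizes]\label{as:size}
For the accuracy $\epsilon\in(0,1]$ under consideration, one of the following holds.
\begin{itemize}
\item[(i)] All rates lie in $\{0,\mu_{\max}\}$, and all request sizes are integer multiples of $\mu_{\max}$.
\item[(ii)] $\E[A_{uf}(t)\mid A_{uf}(t)>0]\ge4\mu_{\max}/(\epsilon\delta)$ whenever $\lambda_{uf}>0$.
\end{itemize}
\end{assumption}

\section{User-AP Association and Resource Allocation with Request Ages}\label{sec:alg}
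\subsection{Algorithm Design}
For a link $e=(u,h)$, let $a_e(t)$ be the age of the oldest known unfinished request of $u$ whose type is cached at $h$. Set $a_e(t)=0$ if there is none.

\begin{algorithm}[h]
\caption{Age-Weighted User-AP Association (AWUA), with parameter $V\ge0$}
\begin{algorithmic}[1]
\FOR{$t=0,1,\dots$}
\STATE Observe the rates, and set $w_e(t)=V+a_e(t)$ for every link $e$.
\STATE Choose a matching $X(t)$ that maximizes $\sum_{e\in X}w_e(t)C_e(t)$.
\STATE On each $e\in X(t)$, allocate $C_e(t)$ to the type of the request defining $a_e(t)$, or to any cached type if $a_e(t)=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a fixed weight vector $w\ge0$, define
\[
g(w)=\E\max_X\sum_{e\in X}w_eC_e ,
\]
where $X$ ranges over all matchings, including the empty one. The age vector has a coordinate for every link, but only a few numbers are needed to describe an upper bound on it that has almost the same value of $g$. To make this precise, consider nonnegative \emph{prices} $\alpha_h$ for the APs and $\alpha_{u\sigma}$ for the user states. Put
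\begin{equation}\label{eq:J}
\|\alpha\|=\sum_h\alpha_h+\sum_{u,\sigma}\pi_{u\sigma}\alpha_{u\sigma},\qquad
J_w(\alpha)=\|\alpha\|+\E\max_X\sum_{e=(u,h)\in X}\big(w_eC_e-\alpha_{u\sigma_u}-\alpha_h\big).
\end{equation}
Call $e=(u,h)$ \emph{exceptional} if $w_ec_e(\sigma)>\alpha_{u\sigma}+\alpha_h$ for some $\sigma$.

\begin{lemma}\label{lem:prices}
Under Assumption~\ref{as:fading}, for every $w\ge0$ and $\eta\in(0,1/2]$ there are prices $\alpha$ such that
\begin{itemize}
\item[(a)] $J_w(\alpha)\le g(w)/(1-\eta)$;
\item[(b)] at most $2H/p$ of the prices $\alpha_{u\sigma}$ are positive;
\item[(c)] at most $9H/(p\eta^2)$ links are exceptional.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:prices}. The prices are used only in the analysis.

\subsection{Performance Analysis of AWUA}
\textit{Computational Complexity:} Forming the weights takes $O(UHF)$ operations per slot. The Hungarian method then takes $O(UH\min\{U,H\})$ operations, which is within the $O(U^2H)$ bound given for PUARA in~\cite{source}.

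\textit{Throughput and Backlog:} Our main result is the following.
\begin{theorem}\label{th:main}
Let $\epsilon\in(0,1]$, and suppose that Assumptions~\ref{as:fading}--\ref{as:size} hold. Put
\[
\eta=\frac{\epsilon\delta}{80},\qquad \bar A=A_{\max}+\mu_{\max},\qquad
\mathcal K=\frac{24\,\bar A\,H}{p\,\eta^3}\,\log\frac{4\bar A}{p\,\eta\,\mu_{\max}} .
\]
For all prediction windows $D_u\ge0$, AWUA satisfies
\begin{align}
\phi_{av}&\ge(1-\epsilon)\opt-\frac{\mathcal K}{V}\qquad (V>0),\label{eq:thr}\\
Q_{av}&\le\frac{9\,(\mathcal K+\epsilon V\opt)}{\epsilon\delta}\qquad (V\ge0).\label{eq:back}
\end{align}
\end{theorem}
The proof is in Appendices~\ref{app:codes} and~\ref{app:main}.

\textbf{Remark 1:} The choice $V=\mathcal K/(\epsilon\opt)$ gives
\[
\phi_{av}\ge(1-2\epsilon)\opt,\qquad
Q_{av}\le\frac{18\mathcal K}{\epsilon\delta}
=O\Big(\frac{\bar A\,H}{p\,(\epsilon\delta)^4}\log\frac{2\bar A}{p\,\epsilon\delta\,\mu_{\max}}\Big),
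\]
with an absolute implied constant. If the total traffic is at least $cH\mu_{\max}$ for a fixed $c>0$, Little's law bounds the mean delay per bit independently of $U$, $H$ and $F$.

\textit{Effect of Prediction:} Let $L(t)$ be the amount of data requested in slot $t$ that has not been pre-served by the end of that slot.
\begin{theorem}\label{th:pred}
Under the hypotheses of Theorem~\ref{th:main}, let $D_u=D\ge1$ for all $u$, and let $B$ be the right side of~\eqref{eq:back}. Then AWUA satisfies $\limsup_T\frac1T\sum_{t<T}\E L(t)\le B/D$.
\end{theorem}
The proof is in Appendix~\ref{app:pred}. In the setting of Remark~1, a window $D\ge18\mathcal K/(\xi\epsilon\delta cH\mu_{\max})$ pre-serves all but a fraction $\xi$ of the data. This length does not depend on $U$, $H$ or $F$.

\textit{Optimality:} The last theorem shows what no policy can improve.
\begin{theorem}\label{th:lower}
Take $M=1$, $\mu_{\max}=1$ and no prediction. The following bounds hold for every causal policy, even one that knows all statistics.
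\begin{itemize}
\item[(a)] For every $H$ and $p\in(0,1]$, some network with unit requests satisfies Assumptions~\ref{as:fading}, \ref{as:load} and~\ref{as:size}(i) with $\delta=1$ and has $Q_{av}\ge H/(8p)$.
\item[(b)] For every $H$, some network with unit requests and dependent links, each ON with probability at least $1/2$, satisfies Assumptions~\ref{as:load} and~\ref{as:size}(i) with $\delta=1/3$ and has $Q_{av}\ge H^2/2$.
\item[(c)] For every $H$ and integer $\ell\ge1$, some network satisfies Assumptions~\ref{as:fading} and~\ref{as:load} with $p=1$ and $\delta=1/(4\ell+2)$, has all requests of size $1/(4\delta)$, and has $Q_{av}\ge H^2/8$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. By part (c), the size threshold in Assumption~\ref{as:size}(ii) is sharp within a factor of $16$ when $\epsilon=1$.

\section{Conclusions}\label{sec:concl}
Under independent fading, a load margin and a condition on request sizes, age-weighted association achieves nearly optimal throughput with a backlog proportional to the number of APs, however many users and file types there are. The order is optimal in $H$, and in $p$ up to a logarithm. The constants are large, and the best exponent of $1/(\epsilon\delta)$ remains open. Imperfect prediction is not covered.

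\appendices

\section{Proof of Lemma~\ref{lem:prices}}\label{app:prices}
\textit{Choice of prices.} Fix $\zeta>0$. Let the variables $\xi_e$ be uniform on $[0,\zeta]$, independent of each other and of the channels. Define
\[
\Psi(\alpha)=(1-\eta)\|\alpha\|+\E\max_X\sum_{e=(u,h)\in X}\big(w_eC_e+\xi_e-\alpha_{u\sigma_u}-\alpha_h\big).
\]
The expectation is nonnegative, so the continuous function $\Psi$ has a minimizer $\alpha$ on the nonnegative orthant. It satisfies
\begin{equation}\label{eq:Jz}
(1-\eta)J_w(\alpha)\le\Psi(\alpha)\le\Psi(0)\le g(w)+\zeta H .
\end{equation}
Because of the perturbation, the maximizing matching $X$ is almost surely unique. By dominated convergence,
\[
\frac{\partial\Psi}{\partial\alpha_h}=1-\eta-\Prb\{h\text{ matched}\},\qquad
\frac{\partial\Psi}{\partial\alpha_{u\sigma}}=(1-\eta)\pi_{u\sigma}-\Prb\{\sigma_u=\sigma,\ u\text{ matched}\}.
\]
At the minimizer each derivative is nonnegative, and it is zero if the corresponding price is positive. Each positive $\alpha_{u\sigma}$ therefore contributes at least $(1-\eta)p$ to $\E|X|\le H$. This gives (b).

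Let $I_h$ indicate that $h$ is unmatched. Let $I_{u\sigma}$ indicate that $\sigma_u=\sigma$ and $u$ is unmatched. The derivative conditions also give
\begin{equation}\label{eq:free}
\E I_h\ge\eta,\qquad \E I_{u\sigma}\ge\eta\,\pi_{u\sigma}.
\end{equation}

\textit{Total covariance.} We claim that
\begin{equation}\label{eq:cov}
\sum_{u,\sigma,h}\big|\Cov(I_h,I_{u\sigma})\big|\le8H .
\end{equation}
Let $Z_j$ collect the state, rates and perturbations of user $j$. The blocks of $Z=(Z_1,\dots,Z_U)$ are independent. Let $Z'$ be an independent copy. Write $Z^{(j)}$ for $Z$ with block $j$ taken from $Z'$, and $Z^{[j]}$ for $Z$ with blocks $1,\dots,j$ taken from $Z'$. For bounded functions $f_1,f_2$,
\begin{equation}\label{eq:resample}
\Cov(f_1,f_2)=\frac12\sum_j\E\Big[\big(f_1(Z)-f_1(Z^{(j)})\big)\big(f_2(Z^{[j-1]})-f_2(Z^{[j]})\big)\Big].
\end{equation}
To see this, telescope $\E[f_1(Z)(f_2(Z)-f_2(Z'))]$, and average the $j$th term with the equal term obtained by exchanging $Z_j$ and $Z'_j$.

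Now take two configurations that differ only in block $j$, with unique optimal matchings $X$ and $X'$. Their symmetric difference consists of alternating paths and cycles. Suppose one component avoids user $j$. Its link weights are the same in both configurations, so switching $X$ along it and switching $X'$ along it change the two objectives by opposite amounts. By uniqueness both changes are negative, which is impossible.

The symmetric difference is thus empty or a single path or cycle containing $j$. At most two nodes change between matched and unmatched, and none does if $j$ is unmatched in both matchings. It follows that
\[
\sum_h\big|I_h(Z)-I_h(Z^{(j)})\big|\le2\cdot\mathbf 1\{j\text{ is matched under }Z\text{ or }Z^{(j)}\}.
\]
Allowing two further changes for the state of user $j$, we also have
\[
\sum_{u,\sigma}\big|I_{u\sigma}(Z^{[j-1]})-I_{u\sigma}(Z^{[j]})\big|\le4 .
\]
By~\eqref{eq:resample}, the left side of~\eqref{eq:cov} is at most $8\sum_j\Prb\{j\text{ matched}\}=8\E|X|\le8H$.

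\textit{Counting exceptional links.} Let $e=(u,h)$ and $\sigma$ satisfy $w_ec_e(\sigma)>\alpha_{u\sigma}+\alpha_h$. Let $X^{-e}$ be the best matching that avoids $e$. Let $\mathcal F$ be the event that $\sigma_u=\sigma$ and $X^{-e}$ leaves both $u$ and $h$ unmatched.

If $I_hI_{u\sigma}=1$, then $X=X^{-e}$ and $\mathcal F$ occurs. If $\mathcal F$ occurs and $C_e=c_e(\sigma)$, then adding $e$ strictly improves $X^{-e}$, so $e\in X$. Given $\sigma_u=\sigma$, the event $\mathcal F$ is independent of $C_e$. Hence
\[
\Prb\{e\in X,\ \sigma_u=\sigma\}\ge\frac{p}{\pi_{u\sigma}}\Prb(\mathcal F)\ge\frac{p}{\pi_{u\sigma}}\E[I_hI_{u\sigma}]
\ge p\eta^2-\big|\Cov(I_h,I_{u\sigma})\big|,
\]
where the last step uses~\eqref{eq:free} and $p\le\pi_{u\sigma}$. Sum over all such pairs $(e,\sigma)$. The left sides total at most $H$, so by~\eqref{eq:cov} there are at most $9H/(p\eta^2)$ pairs. This gives (c).

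\textit{Removing the perturbation.} By~\eqref{eq:Jz}, the prices stay bounded as $\zeta\to0$. Any limit point satisfies (a). It also satisfies (b) and (c), because a strict inequality that holds at the limit holds eventually along the subsequence.
\hfill$\blacksquare$

\section{A Uniform Bound on Past Arrivals}\label{app:codes}
Throughout Appendices~\ref{app:codes} and~\ref{app:main}, the hypotheses of Theorem~\ref{th:main} hold. In particular, $\eta\le1/80$.

\textit{Reference rates.} Let $\mu^*\in\Lambda$ attain $\opt$. Put $\mu=(1-\epsilon/2)\mu^*+(\epsilon/2)\mu^\circ$, and $\mu_e=\sum_f\mu_{uhf}$ for $e=(u,h)$. Then
\begin{equation}\label{eq:plan}
\sum_h\mu_{uhf}\ge(1+40\eta)\lambda_{uf},\qquad \sum_e\mu_e\ge(1-\epsilon/2)\opt .
\end{equation}
Every feasible matrix of shares has row and column sums at most one, so it is a convex combination of matchings. Consequently,
\begin{equation}\label{eq:support}
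\sum_e\mu_ew_e\le g(w)\ \text{ for all }w\ge0,\qquad
\rho_v:=\sum_{e\ni v}\frac{\mu_e}{c_e}\le1\ \text{ for every node }v .
\end{equation}
Each link contains one AP, so $\sum_v\rho_v\le2H$.

\textit{Padding and labels.} Let $b=0$ under Assumption~\ref{as:size}(i), and $b=\mu_{\max}$ otherwise. The \emph{padded size} of a request is its size plus $b$. In both cases it lies in $[\mu_{\max},\bar A]$, and padding multiplies each $\lambda_{uf}$ by at most $1+20\eta$.

For the analysis only, label each request of user $u$ and type $f$ independently with a link $(u,h)$, chosen with probability proportional to $\mu_{uhf}$. The AP of the label caches the requested type. Let $q_e$ be the probability that a given slot produces a request labeled $e$, and let $\lambda_e$ be the mean padded size labeled $e$ per slot. By~\eqref{eq:plan}, $\lambda_e\le\mu_e(1+20\eta)/(1+40\eta)$. Since $(1+\eta)(1+14\eta)(1+20\eta)\le1+40\eta$, we get
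\begin{equation}\label{eq:lam}
(1+\eta)(1+14\eta)\lambda_e\le\mu_e,\qquad \mu_{\max}q_e\le\lambda_e\le\mu_e .
\end{equation}

Fix a slot $t$. For a vector $\tau=(\tau_e)$ of nonnegative integers, let $N(\tau)$ be the total padded size of the known requests, finished or not, whose label $e$ and age $a$ satisfy $a\le\tau_e$. Put
\[
\Gamma(\tau)=N(\tau)-(1+\eta)\sum_e\lambda_e\tau_e ,
\]
and define the constants
\[
s=\frac{\eta}{\bar A},\qquad \Delta=\frac1{\eta s},\qquad \gamma=p\eta s,\qquad \kappa=\frac{p\gamma\mu_{\max}}{16}.
\]

\textit{Codes.} A \emph{cell} is a pair $(e,a)$ consisting of a link and an integer $a\ge1$. A \emph{code} consists of nonnegative integers $(k_h)_h$, a finite set $\mathcal S$ of cells, and a nonempty set of \emph{tags} on each cell of $\mathcal S$. A tag on $((u,h),a)$ is either the symbol $\star$ or a state of $u$. Each link has at most one cell tagged $\star$, and each user has at most one cell tagged with any given state. Let $m$ be the total number of tags.

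A code determines a vector $\tau$ by the following deterministic rules.
\begin{itemize}
\item If a cell $(e,a)$ with $e=(u,h)$ has tag $\sigma$, put $\hat\alpha_{u\sigma}=[c_e(\sigma)(V+a)-\Delta k_h]^+$. If no cell of $u$ has tag $\sigma$, put $\hat\alpha_{u\sigma}=0$.
\item If a cell $(e,a)$ has tag $\star$, put $\tau_e=a$.
\item For any other link $e=(u,h)$, let $\tau_e$ be the largest integer $a\ge0$ such that
\begin{equation}\label{eq:decode}
c_e(\sigma)(V+a)\le\hat\alpha_{u\sigma}+\Delta k_h\quad\text{for all }\sigma,
\end{equation}
and let $\tau_e=0$ if there is none. This value is finite because $c_e>0$.
\end{itemize}

A vector $y\ge0$ on the nodes \emph{covers} the cell $((u,h),a)$ if $y_u+y_h\ge c_{uh}a$. Let $\chi(\mathcal S)$ be the minimum of $\sum_vy_v$ over vectors that cover all cells of $\mathcal S$. Say that $\mathcal S$ \emph{occurs} if, for each $(e,a)\in\mathcal S$, some request has label $e$ and age $a$ at the start of slot $t$. Define
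\[
\Xi=\sum_{\text{codes}}\mathbf 1\{\mathcal S\text{ occurs}\}\ \kappa^{m}\exp\Big(s\Gamma(\tau)-\gamma\chi(\mathcal S)-\sum_hk_h\Big).
\]
The code with $k=0$ and $\mathcal S=\emptyset$ contributes one, so $\Xi\ge1$.

\begin{lemma}\label{lem:codes}
$\E\,\Xi\le8^H$.
\end{lemma}
\begin{IEEEproof}
Fix a code, and hence $\tau$. Let $B_{ua}$ be the contribution to $N(\tau)$ of the request of user $u$ with age $a$, or zero if there is no such request. Put $n_{ua}=\sum_{e\ni u:\,\tau_e\ge a}\lambda_e$, so that $\E B_{ua}\le n_{ua}$. Then
\[
\exp(s\Gamma(\tau))=\prod_{u,\,a\ge1}\exp\big(sB_{ua}-s(1+\eta)n_{ua}\big),
\]
and the factors are independent. We have $0\le sB_{ua}\le\eta$, and $\exp(x)\le1+(1+\eta)x$ on $[0,\eta]$. Hence each factor is at most $2$ and has mean at most one.

The occurrence of a cell $((u,h),a)$ concerns only the request indexed by $(u,a)$ and has probability at most $q_{uh}$. Two distinct cells with the same $(u,a)$ cannot both occur. Therefore
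\[
\E\big[\mathbf 1\{\mathcal S\text{ occurs}\}\exp(s\Gamma(\tau))\big]\le\prod_{(e,a)\in\mathcal S}2q_e .
\]

We now sum over codes. The integers $k_h$ contribute $(1-\exp(-1))^{-H}\le2^H$. A cell has at most $1+1/p\le2/p$ possible tags. Its nonempty tag sets therefore have total weight at most $(1+\kappa)^{2/p}-1\le4\kappa/p$. By~\eqref{eq:lam}, $2q_e\cdot4\kappa/p\le\gamma\mu_e/2$. Thus
\[
\E\,\Xi\le2^H\sum_{\mathcal S}\exp(-\gamma\chi(\mathcal S))\prod_{(e,a)\in\mathcal S}\frac{\gamma\mu_e}{2}.
\]

Let $y$ have independent exponential coordinates of rate $\gamma$. It dominates a fixed minimum cover of $\mathcal S$ with probability $\exp(-\gamma\chi(\mathcal S))$, so it covers $\mathcal S$ with at least this probability. It covers at most $(y_u+y_h)/c_e$ cells of the link $e=(u,h)$. The last sum is therefore at most
\[
\E\prod_{(e,a)\text{ covered by }y}\Big(1+\frac{\gamma\mu_e}{2}\Big)
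\le\E\exp\Big(\frac\gamma2\sum_v\rho_vy_v\Big)
=\prod_v\frac1{1-\rho_v/2}\le2^{\sum_v\rho_v}\le4^H .
\]
Here we used $(1-\rho/2)^{-1}\le2^\rho$ on $[0,1]$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
The \emph{padded remainder} of a known request is its unserved size plus $b$ while it is unfinished, and zero afterwards. Let $R(t)\ge Q(t)$ be the sum of the padded remainders at the start of slot $t$.

\textit{Step 1: a short code covers all unfinished requests.}
Fix $t$ and a sample path, and write $G=g(w(t))$. Let $a'_e$ be the age of the oldest known unfinished request labeled $e$, or zero if there is none. Then $a'_e\le a_e(t)$, so $w'=(V+a'_e)_e$ satisfies $g(w')\le G$. Apply Lemma~\ref{lem:prices} to $w'$, and build a code from the resulting prices as follows.
\begin{itemize}
\item Put $k_h=\lceil\alpha_h/\Delta\rceil$.
\item For each exceptional link with $a'_e>0$, give the cell $(e,a'_e)$ the tag $\star$.
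\item For each $(u,\sigma)$, maximize $c_e(\sigma)w'_e-\Delta k_h$ over the non-exceptional links $e=(u,h)$ with $a'_e>0$. If there is such a link and the maximum is positive, give the cell $(e,a'_e)$ of one maximizer the tag $\sigma$.
\end{itemize}
The set $\mathcal S$ of tagged cells occurs. By the definition of non-exceptional links, $\hat\alpha_{u\sigma}\le\alpha_{u\sigma}$. In particular, a state tag is used only when $\alpha_{u\sigma}>0$. Lemma~\ref{lem:prices}(b,c) gives
\begin{equation}\label{eq:m}
m\le\frac{9H}{p\eta^2}+\frac{2H}{p}\le\frac{10H}{p\eta^2}.
\end{equation}

The decoded vector satisfies $\tau_e\ge a'_e$ for every link. This is immediate if $a'_e=0$ or if $e$ has a cell tagged $\star$. In the remaining case, $a=a'_e$ satisfies~\eqref{eq:decode} by the choice of the maximizers. Hence
\begin{equation}\label{eq:RN}
R(t)\le N(\tau).
\end{equation}

\textit{Step 2: the decoded vector has almost the same matching value.}
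For each link, either $V+\tau_e\le w'_e$ or~\eqref{eq:decode} holds with $a=\tau_e$. In both cases, for a fresh channel realization,
\[
(V+\tau_e)C_e\le\alpha_{u\sigma_u}+\Delta k_h+\big[w'_eC_e-\alpha_{u\sigma_u}-\alpha_h\big]^+ .
\]
Sum over a matching, maximize, and take expectations. The positive parts do not alter the maximum in~\eqref{eq:J}, because links with negative terms can be omitted. Using~\eqref{eq:plan}, \eqref{eq:support} and Lemma~\ref{lem:prices}(a), we obtain
\begin{equation}\label{eq:closure}
\Big(1-\frac\epsilon2\Big)V\opt+\sum_e\mu_e\tau_e\le g\big((V+\tau_e)_e\big)\le J_{w'}(\alpha)+H\Delta\le\frac{G}{1-\eta}+H\Delta .
\end{equation}

\textit{Step 3: bounding the deviation.}
Each link has $\E C_e\ge pc_e$, so $G\ge p\max_X\sum_{e\in X}c_ew_e(t)$. Every cell $(e,a)\in\mathcal S$ has $a\le w_e(t)$. Linear programming duality for bipartite matching therefore gives $\chi(\mathcal S)\le G/p$. Also $\sum_h\alpha_h\le J_{w'}(\alpha)\le2G$, so $\sum_hk_h\le H+2\eta sG$.

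The term of our code in $\Xi$ is at most $\Xi$. Taking logarithms and using~\eqref{eq:m},
\begin{equation}\label{eq:dev}
\Gamma(\tau)\le3\eta G+\frac1s\Big(\log\Xi+H+\frac{10H}{p\eta^2}\log\frac1\kappa\Big).
\end{equation}
By~\eqref{eq:RN} and~\eqref{eq:lam},
\[
(1+14\eta)R(t)\le(1+14\eta)\Gamma(\tau)+\sum_e\mu_e\tau_e .
\]
Insert~\eqref{eq:closure} and~\eqref{eq:dev}, and note that $(1-\eta)^{-1}+3\eta(1+14\eta)\le1+5\eta$. The resulting inequality holds on every sample path and no longer involves the chosen code. By Jensen's inequality and Lemma~\ref{lem:codes}, $\E\log\Xi\le H\log8\le3H$. Taking expectations gives
\begin{equation}\label{eq:key}
(1+14\eta)\E R(t)+\Big(1-\frac\epsilon2\Big)V\opt\le(1+5\eta)\E g(w(t))+\mathcal K .
\end{equation}
For the constant, we used $1+14\eta\le1.175$ and $\log(1/\kappa)\le2\log\frac{4\bar A}{p\eta\mu_{\max}}$, which give
\[
\frac{(1+14\eta)\bar A}{\eta}\Big(4H+\frac{10H}{p\eta^2}\log\frac1\kappa\Big)+\frac{\bar AH}{\eta^2}\le\mathcal K .
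\]

\textit{Step 4: drift of the total age.}
Let $\Phi(t)$ be the sum, over known requests, of padded remainder times age. Suppose $e\in X(t)$ and $a_e(t)>0$. The request defining $a_e(t)$ is at the head of its queue, and its padded remainder falls by at least $C_e(t)$. Indeed, it falls by exactly $C_e(t)$ if the request does not finish. If the request finishes, the remainder falls to zero from at least $\mu_{\max}$, under either part of Assumption~\ref{as:size}.

All ages grow by one in each slot, and newly known requests have age one. Hence
\[
\Phi(t+1)\le\Phi(t)-\sum_{e\in X(t)}a_e(t)C_e(t)+R(t+1).
\]
The current channel is independent of $w(t)$, so the choice of $X(t)$ gives
\[
\E\sum_{e\in X(t)}a_e(t)C_e(t)=\E g(w(t))-V\E\phi(t).
\]
Sum over $t<T$ and use $\Phi(T)\ge R(T)$ to get
\[
\sum_{t<T}\E g(w(t))\le\E\Phi(0)+\sum_{t<T}\big(\E R(t)+V\E\phi(t)\big).
\]
Let $\bar R_T$ and $\bar\phi_T$ be the averages of $\E R(t)$ and $\E\phi(t)$ over $t<T$. Since $\Phi(0)$ is bounded, averaging~\eqref{eq:key} yields
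\begin{equation}\label{eq:final}
9\eta\bar R_T+\Big(1-\frac\epsilon2\Big)V\opt\le(1+5\eta)V\bar\phi_T+\mathcal K+O(1/T).
\end{equation}

Dropping $\bar R_T$ and using $5\eta\le\epsilon/2$ proves~\eqref{eq:thr}. Since $\bar\phi_T\le H\mu_{\max}$, inequality~\eqref{eq:final} also proves stability. Thus~\eqref{eq:converse} applies, and~\eqref{eq:final} gives
\[
9\eta\,Q_{av}\le\mathcal K+(\epsilon/2+5\eta)V\opt\le\mathcal K+\epsilon V\opt .
\]
As $1/(9\eta)\le9/(\epsilon\delta)$, this proves~\eqref{eq:back}.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:pred}}\label{app:pred}
For $t\ge D-1$, the data counted by $L(t)$ belong to the backlog at the start of each of the slots $t-D+1,\dots,t$. Different slots $t$ concern different data. Hence $D\sum_{t=D-1}^{T-1}L(t)\le\sum_{t<T}Q(t)$. Take expectations, divide by $T$, and apply~\eqref{eq:back}.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
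It suffices to consider stable policies. Under such a policy, each queue delivers data at a long-run mean rate equal to its arrival rate.

(a) Use one file type. Give each AP its own $k=\lfloor1/p\rfloor$ users, with independent links that are ON with probability $p$. Each user requests one unit with probability $p/4$ per slot. Serving a uniformly chosen ON user gives each user the rate $(1-(1-p)^k)/k\ge p/2$, so $\delta=1$.

In any slot, a queue delivers a unit with probability at most $p$ times the probability that it is nonempty. Each queue is therefore nonempty in at least a quarter of the slots on average. Hence $Q_{av}\ge kH/4\ge H/(8p)$.

\medskip
For (b) and (c), take $U=F=H$, let AP $f$ cache only type $f$, and let request types be uniform. Let $\beta$ be the upper limit of the time-averaged expected fraction of nonempty queues.

(b) Each user requests one unit with probability $3/4$ per slot. With probability $1/2$ all links are ON. Otherwise only the links of a uniformly random perfect matching are ON. A uniformly random perfect matching can be served in both cases. This gives each queue the rate $1/H$, so $\delta=1/3$.

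Slots of the first kind deliver at most $H$ units. In slots of the second kind, each nonempty queue has an ON link with probability $1/H$. Thus $3H/4\le H/2+\beta H/2$. It follows that $\beta\ge1/2$ and $Q_{av}\ge H^2/2$.

(c) All rates equal one, and all requests have size $\ell+\frac12=1/(4\delta)$. Each user issues a request with probability $1/((1+\delta)(\ell+\frac12))$ per slot. Uniformly random perfect matchings verify Assumption~\ref{as:load}. Let $r=H/((1+\delta)(\ell+\frac12))$ be the total request rate.

Call a request \emph{isolated} if it is the only request in a busy period of its queue. The last slot serving an isolated request wastes half a unit of capacity. Any other request either joins a nonempty queue or is immediately followed in its queue by a request that does. Arrivals are independent of the current backlog, so requests join nonempty queues at long-run rate at most $r\beta$. Isolated requests are therefore completed at rate at least $r(1-2\beta)$.

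The total spare capacity is $H\delta/(1+\delta)$. Hence $r(1-2\beta)/2\le H\delta/(1+\delta)$, that is, $1-2\beta\le(2\ell+1)\delta=1/2$. Thus $\beta\ge1/4$. Every nonempty queue holds at least half a unit, so $Q_{av}\ge H^2/8$.
\hfill$\blacksquare$

\end{document}
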